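# On quadratic growth and metric regularity of the Pareto subdifferential for smooth convex vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a convex mapping from a Banach space into $\mathbb R^m$, ordered componentwise. Assume that $f$ is bounded on bounded sets and that its set $W$ of weak minima is nonempty and bounded. We determine what quadratic growth of the optimality gap around $W$ implies for the Pareto subdifferential. If $f''$ is Hölder continuous on bounded sets, this growth is equivalent to metric subregularity, to metric regularity, to the Polyak–Łojasiewicz inequality, and to uniform strictness of order 2 of all weak minima under small linear perturbations. If $f''$ is only uniformly continuous on bounded sets, growth gives subregularity of every order $q<1$, and the order 1 can fail. If $f'$ is only Lipschitz, the best order of the corresponding error bound is $1/2$.

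**Keywords:** quadratic growth, uniform strict minima, Pareto subdifferential, metric subregularity, Polyak–Łojasiewicz inequality

## 1. Introduction

For a convex real-valued function $f$ with the set of minimizers $S$, the local estimates

$$f(x)-\inf f\ge c\,d^2(x,S)\qquad\text{and}\qquad d(x,S)\le C\,d(0,\partial f(x))$$

are equivalent (Aragón Artacho and Geoffroy, 2008, 2014). They are also equivalent to the Polyak–Łojasiewicz inequality. This is how linear convergence of algorithms is deduced from information on function values (Bolte et al., 2017; Drusvyatskiy and Lewis, 2018). Growth that is uniform under linear perturbations corresponds in a similar way to tilt stability (Drusvyatskiy and Lewis, 2013).

Bednarczuk and Leśniewski (2015) proposed to carry this theory over to vector-valued functions. They introduced uniform strict minima, and in their Theorem 3 they derived metric subregularity of the Pareto subdifferential $\partial_Pf$ from a growth condition and an additional domination assumption. That theorem is local and allows general cones. However, the additional assumption forces all minima to have the same value, which excludes problems with a nontrivial Pareto front.

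We ask whether growth alone suffices. We consider convex $f=(f_1,\dots,f_m)$, bounded on bounded sets, with a nonempty bounded set $W$ of weak minima. Growth is measured by the gap function

$$u(x):=\sup_{v}\min_i\,\big(f_i(x)-f_i(v)\big).$$

The question is whether $u(x)\ge c\,d^2(x,W)$ around $W$ implies

$$d(x,W)\le C\,d(0,\partial_Pf(x))^q\quad\text{around }W\tag{1}$$

with $q=1$. This growth condition is necessary for (1) with $q=1$. For $m\ge2$ the answer depends on the smoothness of $f$, which plays no role when $m=1$.

| Smoothness on bounded sets | Growth implies (1) for | (1) can fail for |
|---|---|---|
| none, or $f'$ Lipschitz | $q=1/2$ | all $q>1/2$ |
| $f''$ uniformly continuous | all $q<1$ | $q=1$ |
| $f''$ Hölder continuous | $q=1$ | |

In the last case we prove more (Theorem 4). Growth is a condition on the unperturbed function outside $W$, yet it forces all weak minima of all slightly tilted functions to be strict of order 2, with one constant. Hence the Pareto set is a Lipschitz function of the tilt and $\partial_Pf$ is metrically regular. We assume no strict convexity, domination property, rank condition or uniqueness of multipliers.

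The function $u$ was studied by Tanabe, Fukuda and Yamashita (2024), who derived error bounds for it from strong convexity. Han (2026) characterizes error bounds of a merit function in vector optimization. The multiobjective Polyak–Łojasiewicz inequality is used as a hypothesis for linear convergence in Tanabe, Fukuda and Yamashita (2023) and in Chen and Yang (2026). The order $1/2$ is elementary, and the estimate behind it appears, for smooth functions on $\mathbb R^n$, in Proposition 3.2 of Wu, Wang and Hu (2026). To our knowledge, the last two rows of the table are new.

Section 2 contains the definitions and the facts that need no smoothness. The main estimate is proved in Section 3. Sections 4 and 5 treat linear perturbations. Section 6 contains the regularity theorems, a second-order test for growth, and a characterization of linear convergence of steepest descent. Section 7 shows that the orders are sharp. It also shows that the last two rows fail for unbounded $W$, for growth near a single point, and for a nonpolyhedral cone.

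## 2. Pareto subgradients and the growth condition

Let $X\neq\{0\}$ be a real Banach space, let $Y=\mathbb R^m$ carry the maximum norm, and let $K=\mathbb R^m_+$. Let $f:X\to Y$ be $K$-convex, i.e. let every $f_i$ be convex. For $a\in\mathcal L(X,Y)$ put $f^a:=f-a$.

A point $x$ is a *minimum* of $f^a$ if $f^a(v)\le_Kf^a(x)$ implies $f^a(v)=f^a(x)$. It is a *weak minimum* if there is no $v$ with $f^a_i(v)<f^a_i(x)$ for all $i$. We denote the sets of these points by $S(a)\subset W(a)$, and put $S:=S(0)$, $W:=W(0)$.

**Throughout Sections 2–6, $f$ is $K$-convex and bounded on bounded sets, and $W$ is nonempty and bounded.** In particular, $f$ is Lipschitz on bounded sets.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, and put $f_\lambda:=\sum_i\lambda_if_i$ for $\lambda\in\Delta$. By the minimax theorem,

$$u(x)=\min_{\lambda\in\Delta}\big(f_\lambda(x)-\inf f_\lambda\big).\tag{2}$$

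Thus $x\in W$ if and only if $u(x)=0$, and if and only if $x$ minimizes some $f_\lambda$. We call such $\lambda$ a *multiplier* of $x$, and use the same term for $f^a$. If all $\lambda_i$ are positive, the minimizers of $f^a_\lambda$ belong to $S(a)$. We also have

$$u(x')\le u(x)+\max_i\big(f_i(x')-f_i(x)\big),\tag{3}$$

so $u$ is finite and Lipschitz on bounded sets.

The Pareto subdifferential, as used in Bednarczuk and Leśniewski (2015), is

$$\partial_Pf(x):=\{a\in\mathcal L(X,Y): x\in S(a)\}.$$

Hence $(\partial_Pf)^{-1}(a)=S(a)$. We write $s(x):=d(0,\partial_Pf(x))$.

**Proposition 1** *For every $x\in X$,*

$$s(x)=\inf\{\|x^*\|: x^*\in\partial f_\lambda(x),\ \lambda\in\Delta\}.\tag{4}$$

*If all $v$ with $f(v)\le_Kf(x)$ satisfy $\|v-x\|\le r$, then $u(x)\le r\,s(x)$.*

**Proof** If $x\in S(a)$ has a multiplier $\lambda$, then $\sum_i\lambda_ia_i\in\partial f_\lambda(x)$, and this functional has norm at most $\|a\|$. Conversely, every element of $\partial f_\lambda(x)$ has the form $x^*=\sum_i\lambda_ix_i^*$ with $x_i^*\in\partial f_i(x)$. An arbitrarily small change of $\lambda$ makes all $\lambda_i$ positive, and then $(x^*,\dots,x^*)\in\partial_Pf(x)$. This proves (4).

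In the definition of $u(x)$ it suffices to take $v$ with $f(v)\le_Kf(x)$. For such $v$ and $x^*\in\partial f_\lambda(x)$ we have $\min_i(f_i(x)-f_i(v))\le f_\lambda(x)-f_\lambda(v)\le r\|x^*\|$. □

For smooth $f$ on a Hilbert space, $s(x)$ is therefore the length of the steepest descent direction of Fliege and Svaiter (2000).

We say that an inequality holds *around $W$* if there is $\rho>0$ such that it holds whenever $d(x,W)\le\rho$.

**Definition 1** *The function $f$ has* quadratic growth *if there is $c>0$ such that*

$$u(x)\ge c\,d^2(x,W)\quad\text{around }W.\tag{5}$$

This means that all objectives can be improved simultaneously by an amount of order $d^2(x,W)$, in the spirit of the containment rates of Bednarczuk (2007). By (2), it implies $\max_i(f_i(x)-f_i(\bar x))\ge c\,d^2(x,W)$ around $W$ for each $\bar x\in W$. The latter is the form of growth used in formula (40) of Bednarczuk and Leśniewski (2015). By itself it is too weak for subregularity, even for polynomials.

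**Example 1** Let $X=\mathbb R$ and $f(x)=(x^4,(x-1)^2)$. Then $S=W=[0,1]$, and $\max_i(f_i(x)-f_i(\bar x))\ge d^2(x,W)$ for all $x\in\mathbb R$ and $\bar x\in W$. Nevertheless, $s(x)=4|x|^3$ for small $x<0$.

The next proposition adapts the scalar argument based on Ekeland's principle (see Aragón Artacho and Geoffroy, 2014).

**Proposition 2** *Each of the inequalities $d(x,W)\le Cs(x)$ and $u(x)\le Cs^2(x)$, assumed around $W$, implies quadratic growth.*

**Proof** Let $x\notin W$ and $F(v):=\max_i(f_i(v)-f_i(x))$. Then $F(x)-\inf F=u(x)$ and $\partial F(v)\subset\bigcup_\lambda\partial f_\lambda(v)$. By Ekeland's principle and (4), for each $r>0$ there is $v$ with

$$\|v-x\|\le r,\qquad s(v)\le u(x)/r.$$

Under the first inequality take $r=d(x,W)/2$. For $x$ close enough to $W$ we get $r\le d(v,W)\le Cu(x)/r$, which gives (5).

Suppose that the second inequality holds within distance $\rho$ of $W$. Around $W$ we have $d(x,W)+4\sqrt{Cu(x)}\le\rho$. For such $x$ take $r=2\sqrt{Cu(x)}$. Then $u(v)\le u(x)/4$, and again $d(v,W)+4\sqrt{Cu(v)}\le\rho$. Iterating, we reach or converge to a point of $W$ within distance $4\sqrt{Cu(x)}$ of $x$. □

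**Proposition 3** *If $f$ has quadratic growth, there is $c\in(0,1]$ such that*

$$u(x)\ge c\min\{d(x,W),1\}^2,\qquad s(x)\ge c\min\{d(x,W),1\}^2\qquad\text{for all }x\in X.\tag{6}$$

**Proof** Let (5) hold with a constant $c_0$ for $d(x,W)\le\rho$. Put $V:=\{x:d(x,W)<\rho\}$, $R:=\operatorname{diam}V$, $e:=c_0\rho^2$, and

$$G:=\{\lambda\in\Delta:\ \inf\nolimits_Vf_\lambda=\inf\nolimits_Xf_\lambda\}.$$

The infima of $f_\lambda$ over $V$ and over its boundary $\operatorname{bd}V$ are continuous in $\lambda$. Hence $G$ is closed. It is nonempty because $W\ne\emptyset$.

If $\lambda\in G$, then $\inf_{\operatorname{bd}V}f_\lambda\ge\inf_Vf_\lambda+e$ by (2) and (5). For $\lambda'$ near $\lambda$ we still have $\inf_{\operatorname{bd}V}f_{\lambda'}>\inf_Vf_{\lambda'}$, and convexity gives $\lambda'\in G$. Thus $G$ is also open in $\Delta$, so $G=\Delta$.

Let $\lambda\in\Delta$ and $x^*\in\partial f_\lambda(x)$. If $x\in V$, then

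$$c_0d^2(x,W)\le u(x)\le f_\lambda(x)-\inf\nolimits_Vf_\lambda\le R\|x^*\|.$$

If $x\notin V$, choose $y\in V$ with $f_\lambda(y)\le\inf f_\lambda+e/2$ and a point $z\in[y,x]\cap\operatorname{bd}V$. By convexity,

$$f_\lambda(x)-f_\lambda(y)\ge\frac{\|x-y\|}{\|z-y\|}\cdot\frac e2.$$

Therefore $f_\lambda(x)-\inf f_\lambda\ge e/2$ and $\|x^*\|\ge e/(2R)$. Now (6) follows from (2) and (4). □

## 3. Strict minima of order $p>2$

We write $f\in C^2_u$ if $f$ is twice Fréchet differentiable and $f''$ is uniformly continuous on bounded sets. In finite dimensions this is the class $C^2$. We write $f\in C^{2,\alpha}$, where $0<\alpha\le1$, if $f''$ is Hölder continuous of exponent $\alpha$ on bounded sets.

For our norm and cone, $x$ is a *strict local minimum of order $p$* (Jiménez, 2002) if there is $\kappa>0$ such that

$$\max_i\big(f_i(v)-f_i(x)\big)\ge\kappa\|v-x\|^p\quad\text{for all }v\text{ near }x.$$

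The following estimate is the main step of the paper.

**Theorem 1** *Let $f\in C^2_u$ have quadratic growth. For every $p>2$ there is $\kappa_p>0$ such that*

$$\max\Big\{u(x),\ \max_i\big(f_i(v)-f_i(x)\big)\Big\}\ge\kappa_p\min\{\|v-x\|,1\}^p\quad\text{for all }x,v\in X.\tag{7}$$

*In particular, $S=W$, and all minima are strict of every order $p>2$.*

If the left-hand side of (7) is too small, we prolong the segment $[v,x]$ beyond $x$ and show that it stays near $W$ over a length greater than the diameter of $W$ permits. The analytic tool is the fact that convexity, together with regularity of $f''$, restricts mixed second derivatives. A related mechanism appears in Kiselman's (1986) study of shadows of convex bodies. The difficulty here is that the multipliers may change arbitrarily along the segment. We handle this by a counting argument.

Fix $c$ from (6) and a ball $\Omega$ containing all points within distance 4 of $W$. Let $L\ge1$ bound all $\|f_i'\|$ and $\|f_i''\|$ on $\Omega$. Let $\omega$ be a common nondecreasing modulus of continuity of the $f_i''$ on $\Omega$. Taylor's formula at a point of $W$ and (2) give

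$$u(x)\le\tfrac L2\,d^2(x,W)\quad\text{for }x\in\Omega.\tag{8}$$

We use the following classical inequality (see Glaeser, 1963).

**Lemma 1** *If $\phi$ is of class $C^2$, and $\phi\ge0$ and $\|\phi''\|\le\mu$ on the closed ball of radius $r$ about 0, then*

$$\|\phi'(0)\|\le\phi(0)/r+\mu r/2.$$

**Proof** For $\|\zeta\|=r$ we have $0\le\phi(\zeta)\le\phi(0)+\phi'(0)\zeta+\mu r^2/2$. □

Fix a unit vector $w$. No constant below depends on $w$.

**Definition 2** *A triple $(x,t,\delta)$ with $0<t\le1$ and $\delta>0$ is* flat *if $u(x)\le\delta$ and $f_i(x-tw)\le f_i(x)+\delta$ for all $i$.*

Let $(x,t,\delta)$ be flat with $\delta<c$, so that $d(x,W)<1$. Put

$$x_\tau:=x+\tau w,\qquad g_i(\tau):=f_i(x_\tau)-f_i(x)+\delta\tau/t,\qquad b_i(\tau):=f_i'(x_\tau)-f_i'(x).$$

All points $x_\tau+\zeta$ with $|\tau|\le1$ and $\|\zeta\|\le1$ lie in $\Omega$. The function $g_i$ is convex, $g_i(0)=0$ and $g_i(-t)\le0$. Hence $g_i\le0$ on $[-t,0]$, $g_i'(0)\ge0$, and $g_i$ is nonnegative and nondecreasing on $[0,\infty)$. Moreover,

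$$\|b_i(\tau)\|^2\le2L\big(g_i(\tau)-\tau g_i'(0)\big)\quad\text{for }|\tau|\le1.\tag{9}$$

Indeed, if $b_i(\tau)\neq0$, apply Lemma 1 to $\phi(\zeta)=f_i(x_\tau+\zeta)-f_i(x)-f_i'(x)(\tau w+\zeta)$ with $r=\|b_i(\tau)\|/L\le1$.

For $A\ge1$, we call an index $i$ *$A$-saturated at $\tau\in(0,1]$* if

$$0<u(x_\tau)\le A\|b_i(\tau)\|^2\qquad\text{and}\qquad g_i(\tau)\le A\,u(x_\tau).$$

Put $B:=2+L/c$. Lemmas 2 and 3 refer to the flat triple just fixed.

**Lemma 2** *Let $0<\eta<1$, $A:=64L/(c\eta^2)$, $0<\tau<\tau'\le1$ and $E:=u(x_\tau)$. Assume that*

$$u(x_{\tau'})=BE,\qquad E\le c/2,\qquad\omega(\tau)\le c\eta/4,\qquad\delta\max\{1,\tau/t\}\le\eta E/4.$$

*Then either some index is $A$-saturated at $\tau$, or*

$$g_i(\tau')+\delta\ge\eta^{-1}\big(g_i(\tau)+\delta\big)\quad\text{for some }i.\tag{10}$$

**Proof** By (6), there is $z=x_\tau+\xi\in W$ with $\|\xi\|^2\le2E/c\le1$. Let $\nu$ be a multiplier of $z$, and put $g_\nu:=\sum_i\nu_ig_i$. Since $f_\nu'(z)=0$, we have $f_\nu(x_\tau)-f_\nu(z)\le LE/c$. By (2),

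$$BE\le f_\nu(x_{\tau'})-f_\nu(z)\le g_\nu(\tau')+LE/c,$$

so $g_\nu(\tau')\ge2E$. If $g_\nu(\tau)\le\eta E$, then $g_\nu(\tau)+\delta\le2\eta E\le\eta(g_\nu(\tau')+\delta)$, and (10) follows.

Assume now that $g_\nu(\tau)>\eta E$. The second derivative of $\zeta\mapsto f_\nu(x_\tau+\zeta)-f_\nu(x+\zeta)$ has norm at most $\omega(\tau)$ on the unit ball. Since $z$ minimizes $f_\nu$,

$$0\ge f_\nu(x_\tau+\xi)-f_\nu(x+\xi)\ge g_\nu(\tau)-\frac{\delta\tau}t-\|\xi\|\sum_i\nu_i\|b_i(\tau)\|-\frac{\omega(\tau)E}c.$$

Consequently,

$$\|\xi\|\sum_i\nu_i\|b_i(\tau)\|\ge g_\nu(\tau)-\frac{\eta E}2\ge\frac14\big(g_\nu(\tau)+\eta E\big).$$

Some $i$ therefore satisfies $4\|\xi\|\|b_i(\tau)\|\ge g_i(\tau)+\eta E$. Squaring and using (9), we get

$$\big(g_i(\tau)+\eta E\big)^2\le\frac{32E}c\|b_i(\tau)\|^2\le\frac{64LE}c\,g_i(\tau).$$

It follows that $E\le32\|b_i(\tau)\|^2/(c\eta^2)$ and $g_i(\tau)\le64LE/c$. Thus $i$ is $A$-saturated at $\tau$. □

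**Lemma 3** *Let $0<\tau\le\theta\le1/(32LA^2)$ and $\omega(\tau/\theta)\le\theta/(16A^2)$. Let $i$ be $A$-saturated at $\tau$. Then:*

*(i) $\tau>\theta t$;*

*(ii) if $i$ is also $A$-saturated at some $\sigma\in[\theta\tau,\tau]$, then*

$$\frac{u(x_\tau)}{\tau^2}\le8LA^2\,\frac{u(x_\sigma)}{\sigma^2}.$$

**Proof** Put $\beta:=\|b_i(\tau)\|>0$ and $r:=4A^2\beta$. Then $r\le4A^2L\tau\le1$ and $g_i(\tau)\le A^2\beta^2$. Hence

$$g_i(\tau)/r\le\beta/4,\qquad\omega(\tau/\theta)\,r\le\theta\beta/4.\tag{11}$$

(i) Suppose that $\sigma:=\tau/\theta\le t$. By convexity, the function

$$\phi(\zeta):=f_i(x_\tau+\zeta)+\theta f_i(x_{-\sigma}+\zeta)-(1+\theta)f_i(x+\zeta)$$

is nonnegative. We have $\phi(0)=g_i(\tau)+\theta g_i(-\sigma)\le g_i(\tau)$, and $\|\phi''\|\le2\omega(\sigma)$ on the unit ball. Lemma 1 and (11) give

$$\|b_i(\tau)+\theta b_i(-\sigma)\|\le\beta/2.$$

On the other hand, (9) and the inequalities $g_i(-\sigma)\le0$, $g_i'(0)\le g_i(\tau)/\tau$ give

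$$\theta^2\|b_i(-\sigma)\|^2\le2L\theta g_i(\tau)\le2L\theta A^2\beta^2\le\beta^2/16.$$

Thus $\beta\le3\beta/4$, a contradiction.

(ii) Put $h:=\sigma/\tau\in[\theta,1]$. The function

$$\phi(\zeta):=hf_i(x_\tau+\zeta)+(1-h)f_i(x+\zeta)-f_i(x_\sigma+\zeta)$$

is nonnegative, $\phi(0)=hg_i(\tau)-g_i(\sigma)\le hg_i(\tau)$, and $\|\phi''\|\le\omega(\tau)$ on the unit ball. By Lemma 1 and (11), $\|hb_i(\tau)-b_i(\sigma)\|\le h\beta/2$. Therefore $h\beta\le2\|b_i(\sigma)\|$. Using (9) and saturation at both points, we obtain

$$h^2u(x_\tau)\le Ah^2\beta^2\le4A\|b_i(\sigma)\|^2\le8LA\,g_i(\sigma)\le8LA^2u(x_\sigma).\qquad\square$$

**Proposition 4** *Under the assumptions of Theorem 1, for every $\gamma\in(0,1)$ there are $t_*\in(0,1]$ and $C_*\ge1$ with the following property. If $(x,t,\delta)$ is flat and*

$$\delta':=C_*\delta^{1-\gamma}t^{-2-\gamma}\le c/2,$$

*then $(x+t_*w,t_*,\delta')$ is flat.*

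**Proof** Choose the constants in the following order.

- Take $\eta\in(0,1)$ with $B^m\le\eta^{-\gamma}$. Put $A:=64L/(c\eta^2)$ and $H:=(8LA^2B)^m$.
- Take $0<\theta\le1/(32LA^2)$ with $H\le\theta^{-\gamma}$.
- Take $0<t_*\le\theta$ with $\omega(t_*/\theta)\le\min\{c\eta/4,\ \theta/(16A^2)\}$.
- Put $C_*:=4B^2H^2(L+2)^\gamma/(\eta\theta^2)$.

Since $\delta'<1$, we have $\delta<1$, and hence $4\delta/(\eta t)\le\delta'$. In particular, $\delta<c$ and $\delta/t\le\delta'$. From $g_i(t_*)\ge0$ we get $f_i(x)\le f_i(x_{t_*})+\delta'$. It remains to prove that $u(x_{t_*})\le\delta'$.

Suppose the contrary. Put $E_j:=4B^j\delta/\eta$, and let $J\ge0$ be the largest integer with $E_J\le\delta'$. For $0\le j\le J$ let $\tau_j$ be the first positive $\tau$ with $u(x_\tau)=E_j$. Since $u$ is continuous and $u(x)<E_0$, these numbers exist and $0<\tau_0<\dots<\tau_J<t_*$. Define

$$T_j:=\max\{\tau_j,\theta t\},\qquad Q_j:=E_j/T_j^2.$$

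Then $Q_{j+1}\le BQ_j$ for $j<J$.

*Step 1: the starting index.* Let $k$ be the largest $j\in\{0,\dots,J\}$ such that $j=0$ or $E_j<E_0\tau_j/t$. If $E_k<E_0\tau_k/t$, then $\tau_k>t$ and $Q_k<E_0/t^2$. Thus, in either case,

$$Q_k\le E_0/(\theta t)^2.\tag{12}$$

For $k<j<J$ we have $E_j\ge E_0\max\{1,\tau_j/t\}$, so Lemma 2 applies to $\tau=\tau_j$ and $\tau'=\tau_{j+1}$. Call such $j$ a *jump* if (10) holds. Otherwise, label $j$ with one index $i\in\{1,\dots,m\}$ that is $A$-saturated at $\tau_j$. By Lemma 3(i), $T_j=\tau_j$ for every labelled $j$.

*Step 2: the number of jumps.* The product $\prod_i(g_i(\tau)+\delta)$ is nondecreasing on $[0,1]$ and lies between $\delta^m$ and $(L+2)^m$. Each jump multiplies it by at least $1/\eta$. The number $N$ of jumps therefore satisfies

$$B^N\le\eta^{-N\gamma/m}\le\big((L+2)/\delta\big)^\gamma.\tag{13}$$

*Step 3: the labelled indices.* Group the integers $k<j<J$ according to the interval $(\theta^{n+1},\theta^n]$, $n\ge0$, that contains $T_j$. The groups are blocks of consecutive integers. Since $T_j\ge\theta t$, there are at most $2+\log t/\log\theta$ blocks.

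We claim that a block $\{j_1,\dots,j_2\}$ containing $N'$ jumps satisfies

$$Q_{j_2+1}\le HB^{N'}Q_{j_1}.\tag{14}$$

Start at $j_1$ and move to the right. From a jump $j$, move to $j+1$. This multiplies $Q$ by at most $B$. From a labelled $j$, move to the last $j'$ in the block with the same label, and then to $j'+1$. By Lemma 3(ii), this multiplies $Q$ by at most $8LA^2B$. Each label gives rise to at most one move of the second kind, which proves (14).

The product of the factors $H$ over all blocks is at most $H^2t^{-\gamma}$. We combine (12)–(14), allowing one more factor $B$ for the passage from $k$ to $k+1$, and obtain

$$\delta'<BE_J\le BQ_J\le B^2H^2t^{-\gamma}\Big(\frac{L+2}\delta\Big)^\gamma\frac{4\delta}{\eta\theta^2t^2}=\delta'.$$

This is a contradiction. □

**Proof of Theorem 1** Take $\gamma:=(p-2)/(p+1)$, so that $(2+\gamma)/(1-\gamma)=p$. Let $t_*$ and $C_*$ be given by Proposition 4, and choose an integer $n$ with $nt_*>\operatorname{diam}W+2$. Choose $\varepsilon>0$ so small that $\varepsilon$ and its first $n$ iterates under the map $\delta\mapsto C_*\delta^{1-\gamma}t_*^{-2-\gamma}$ are at most $c/2$.

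Suppose that a flat triple satisfies $C_*\delta^{1-\gamma}t^{-2-\gamma}\le\varepsilon$, and put $y:=x+t_*w$. By Proposition 4, $(y,t_*,\varepsilon)$ is flat. Another $n$ applications give $u(y+nt_*w)\le c/2$. By (6), both $y$ and $y+nt_*w$ are within distance 1 of $W$, contrary to the choice of $n$. Hence every flat triple satisfies

$$\delta\ge\kappa_pt^p,\qquad\kappa_p:=(\varepsilon/C_*)^{1/(1-\gamma)}.$$

Given $x\ne v$, take $w=(x-v)/\|x-v\|$ and $t=\min\{\|x-v\|,1\}$. By convexity, $(x,t,\delta)$ is flat for every $\delta$ greater than the left-hand side of (7). This proves (7). The last assertion follows by taking $x\in W$. □

By (7) and (8), for each $p>2$ there is $\rho_p\in(0,1]$ such that

$$d(x,W)\le\rho_p,\quad f(v)\le_Kf(x)\quad\Longrightarrow\quad\|v-x\|\le\big(u(x)/\kappa_p\big)^{1/p}<1.\tag{15}$$

## 4. Uniform strict minima of order 2

When $f''$ is Hölder continuous, we can choose $p$ so close to 2 that (7) dominates the Taylor remainder. It then suffices to use (7) at one fixed scale, where it survives small perturbations.

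**Theorem 2** *Let $f\in C^{2,\alpha}$ have quadratic growth. There are $\varepsilon,\kappa>0$ such that*

$$\max_i\big(f_i^a(v)-f_i^a(x)\big)\ge\kappa\|v-x\|^2\quad\text{whenever }\|a\|<\varepsilon,\ x\in W(a),\ \|v-x\|\le1.\tag{16}$$

**Proof** We may take $\omega(r)=Mr^\alpha$. Fix $p\in(2,2+\alpha)$. Choose $T\in(0,\rho_p/2]$ with $T^2\omega(T)\le\kappa_pT^p/4$, and put

$$\varepsilon:=\tfrac14\min\{c\rho_p^2,\ \kappa_pT^p\}.$$

Let $\|a\|<\varepsilon$, and let $x\in W(a)$ have a multiplier $\lambda$. By (4), $s(x)\le\|a\|$. Hence $d(x,W)\le\rho_p/2$ by (6).

Write $v=x-tw$ with $\|w\|=1$, and assume first that $0<t\le T$. Let $\delta\ge0$ be the left-hand side of (16), and put $\psi(\tau):=f^a_\lambda(x+\tau w)-f^a_\lambda(x)$. Then $\psi(0)=\psi'(0)=0$ and $\psi(-t)\le\delta$. Taylor's formula gives $\psi''(0)\le2\delta/t^2+\omega(T)$, and hence

$$\psi(T)\le\delta T^2/t^2+T^2\omega(T).$$

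The point $y:=x+Tw$ satisfies $d(y,W)\le\rho_p$. If $f(z)\le_Kf(y)$, then $\|z-y\|\le1$ by (15), so

$$f_\lambda(y)-f_\lambda(z)\le f^a_\lambda(y)-f^a_\lambda(z)+\varepsilon\le\psi(T)+\varepsilon.$$

Thus $u(y)\le\psi(T)+\varepsilon$. By convexity, $f_i^a(x)-f_i^a(y)\le\delta T/t$, and therefore $f_i(x)-f_i(y)\le\delta T^2/t^2+\varepsilon$. Applying (7) with $(y,x)$ in place of $(x,v)$, we get

$$\kappa_pT^p\le\delta T^2/t^2+T^2\omega(T)+\varepsilon\le\delta T^2/t^2+\tfrac12\kappa_pT^p.$$

Hence $\delta\ge\frac12\kappa_pT^{p-2}t^2$. For $T<t\le1$, convexity and the case $t=T$ give $\delta\ge\frac12\kappa_pT^{p-1}t$. This proves (16) with $\kappa=\frac12\kappa_pT^{p-1}$. □

## 5. The Lipschitz continuity of the set of minima

The passage from (16) to Lipschitz continuity needs neither smoothness nor a domination assumption.

**Proposition 5** *Assume (16), with $\varepsilon$ decreased so that $2\varepsilon<\kappa$. For $\|a\|,\|a'\|<\varepsilon$ we have $S(a)=W(a)\ne\emptyset$, and the Hausdorff distance between $S(a)$ and $S(a')$ is at most $\|a-a'\|/\kappa$.*

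**Proof** The equality $S(a)=W(a)$ follows from (16) and convexity. Let $x\in W(a)$ and $F(v):=\max_i(f_i^{a'}(v)-f_i^{a'}(x))$. For $\|v-x\|\le1$,

$$F(v)\ge\kappa\|v-x\|^2-\|a-a'\|\,\|v-x\|.$$

Hence the convex set $\{F\le0\}$ lies in the closed ball about $x$ of radius $\|a-a'\|/\kappa<1$. In particular, $F$ is bounded below.

Let $0<\eta<\varepsilon-\|a'\|$. Ekeland's principle gives $x_1$ and $x^*\in\partial F(x_1)$ with $F(x_1)\le0$ and $\|x^*\|\le\eta$. For $a^{(1)}:=a'+(x^*,\dots,x^*)$ we get

$$x_1\in W(a^{(1)}),\qquad\|a^{(1)}-a'\|\le\eta,\qquad\|x_1-x\|\le\|a-a'\|/\kappa.$$

Repeat this step from $(a^{(1)},x_1)$ with $\eta/2$, then with $\eta/4$, and so on. We obtain a Cauchy sequence $x_k\in W(a^{(k)})$ with $a^{(k)}\to a'$. The graph of $W(\cdot)$ is closed, so the limit belongs to $W(a')$. Its distance from $x$ is at most $(\|a-a'\|+2\eta)/\kappa$.

Taking $a=0$ shows that all the sets are nonempty. Letting $\eta\to0$ and exchanging $a$ and $a'$ gives the estimate. □

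**Remark 1** Under (16), every $\bar x\in S$ is a uniform strict local minimum of order 2 in the sense of Definition 1 of Bednarczuk and Leśniewski (2015). Take for $V$ the open ball of radius $1/2$ about $\bar x$. For small $a\ne0$, take for $x_a$ any point of $S(a)\cap V$.

## 6. Metric regularity of the Pareto subdifferential

**Theorem 3** *Let $X$ be a Banach space, and let $f:X\to\mathbb R^m$ be $\mathbb R^m_+$-convex and bounded on bounded sets. Assume that $W$ is nonempty and bounded and that $f$ has quadratic growth. Then (1) holds:*

*(a) with $q=1/2$;*

*(b) with every $q\in(0,1)$, if $f\in C^2_u$;*

*(c) with $q=1$, if $f\in C^{2,\alpha}$ for some $\alpha\in(0,1]$.*

*In cases (b) and (c), $W=(\partial_Pf)^{-1}(0)$, so (1) is metric subregularity of order $q$.*

**Proof** Part (a) is contained in (6). In cases (b) and (c), $W=S$ by Theorem 1.

For (b), let $0<d(x,W)\le\rho_p$. Proposition 1 and (15) give $u(x)\le s(x)(u(x)/\kappa_p)^{1/p}$. By (6),

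$$s(x)\ge\kappa_p^{1/p}\big(c\,d^2(x,W)\big)^{1-1/p}.$$

This is (1) with $q=p/(2p-2)$, which tends to 1 as $p\downarrow2$. Smaller orders follow because $d(x,W)\le1$.

Part (c) is contained in the next theorem. □

**Theorem 4** *Let $X$ be a Banach space, and let $f:X\to\mathbb R^m$ be $\mathbb R^m_+$-convex and of class $C^{2,\alpha}$ for some $\alpha\in(0,1]$. Assume that $W$ is nonempty and bounded. The following conditions are equivalent.*

*(i) $f$ has quadratic growth.*

*(ii) The weak minima are uniformly strict of order 2 under tilts: (16) holds for some $\varepsilon,\kappa>0$.*

*(iii) $\partial_Pf$ is metrically regular: there are $C,\rho>0$ such that*

$$d\big(x,(\partial_Pf)^{-1}(a)\big)\le C\,d\big(a,\partial_Pf(x)\big)\quad\text{whenever }d(x,W)\le\rho,\ \|a\|\le\rho.$$

*(iv) $\partial_Pf$ is metrically subregular: for some $C$, $d(x,S)\le C\,d(0,\partial_Pf(x))$ around $W$.*

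*(v) The Polyak–Łojasiewicz inequality holds: for some $C$, $u(x)\le C\,d^2(0,\partial_Pf(x))$ around $W$.*

*Under these conditions, $S(a)=W(a)\neq\emptyset$ for small $a$, and $a\mapsto S(a)$ is Lipschitz near 0 in the Hausdorff distance.*

**Proof** The implication (i)⇒(ii) is Theorem 2.

Assume (ii) with $2\varepsilon<\kappa$. Proposition 5 gives the last assertion of the theorem. Let $d(x,W)\le1$, $\|a\|\le\varepsilon/2$ and $a'\in\partial_Pf(x)$. If $\|a'\|<\varepsilon$, then $d(x,S(a))\le\|a-a'\|/\kappa$, because $x\in S(a')$. Otherwise $\|a-a'\|\ge\varepsilon/2$, and

$$d(x,S(a))\le1+\|a\|/\kappa\le2\le(4/\varepsilon)\|a-a'\|.$$

This proves (iii).

Taking $a=0$ in (iii) gives (iv). Since $S\subset W$, (iv) and (8) give (v). Finally, (v)⇒(i) by Proposition 2. □

In finite dimensions, growth can now be tested pointwise. For $\bar x\in W$ consider the condition

$$f_\lambda''(\bar x)(w,w)>0\quad\text{for all multipliers }\lambda\text{ of }\bar x\text{ and all }w\ne0\text{ with }f'(\bar x)w\in-K.\tag{17}$$

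Its sufficiency follows from a compactness argument of the usual kind.

**Lemma 4** *Let $X=\mathbb R^n$ and $f\in C^2$. If (17) holds at $\bar x\in W$, then $u\ge c\,d^2(\cdot,W)$ near $\bar x$ for some $c>0$.*

**Proof** Otherwise there are $x_k\to\bar x$, $x_k\notin W$, with $u(x_k)=o(d^2(x_k,W))$. The zero sublevel set of the convex function $\max_\lambda(f_\lambda-f_\lambda(\bar x))$ is a nonempty subset of $W$, so all its sublevel sets are bounded. Hence the functions $\max_\lambda(f_\lambda-f_\lambda(x_k))$ have minimizers $z_k$, which form a bounded sequence. They satisfy $f_\lambda(z_k)\le f_\lambda(x_k)-u(x_k)$ for all $\lambda$.

Let $\lambda_k$ attain the minimum in (2) at $x_k$. Then $z_k$ minimizes $f_{\lambda_k}$, so $z_k\in W$ and $f_{\lambda_k}(x_k)-f_{\lambda_k}(z_k)=u(x_k)$. Put $w_k:=(z_k-x_k)/\|z_k-x_k\|$. By convexity, $f'(x_k)w_k\in-K$. By Taylor's formula,

$$\int_0^1(1-\tau)\,f''_{\lambda_k}\big(z_k+\tau(x_k-z_k)\big)(w_k,w_k)\,d\tau=\frac{u(x_k)}{\|x_k-z_k\|^2}\to0.$$

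Pass to a subsequence along which $(\lambda_k,w_k,z_k)\to(\lambda,w,z)$. Then $\lambda$ is a multiplier of $\bar x$ and $f'(\bar x)w\in-K$. The continuous nonnegative function $f_\lambda''(\cdot)(w,w)$ vanishes on $[z,\bar x]$. This contradicts (17). □

**Corollary 1** *Under the assumptions of Theorem 4 with $X=\mathbb R^n$, conditions (i)–(v) hold if and only if (17) holds at every $\bar x\in W$.*

**Proof** Sufficiency follows from Lemma 4 and the compactness of $W$. Conversely, let (17) fail for $\bar x$, $\lambda$ and a unit vector $w$. For $t>0$ we have $f(\bar x)\le_Kf(\bar x-tw)$, and (2) gives $u(\bar x-tw)=O(t^{2+\alpha})$. This is incompatible with (7) for $p<2+\alpha$. □

We turn to the steepest descent method. Its linear convergence under the Polyak–Łojasiewicz inequality is due to Tanabe, Fukuda and Yamashita (2023). Theorem 4 identifies growth as the exact condition.

**Corollary 2** *Under the assumptions of Theorem 4, let $X$ be a Hilbert space and let all $\nabla f_i$ be $\ell$-Lipschitz on $X$. Let $x_{k+1}=x_k-\ell^{-1}v_k$, where $v_k$ is the element of least norm in the convex hull of $\nabla f_1(x_k),\dots,\nabla f_m(x_k)$. Then $f$ has quadratic growth if and only if there are $C,\rho>0$ and $r\in(0,1)$ such that*

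$$u(x_k)\le Cr^ku(x_0)\quad\text{for all }k,\text{ whenever }d(x_0,W)\le\rho.\tag{18}$$

*In that case, from every starting point, $(x_k)$ converges R-linearly to a point of $S$.*

**Proof** We have $\|v_k\|=s(x_k)$ and $\langle\nabla f_i(x_k),v_k\rangle\ge\|v_k\|^2$. The descent lemma and (3) give

$$u(x_{k+1})\le u(x_k)-\frac{s^2(x_k)}{2\ell},\qquad\text{and hence}\qquad\|x_{k+1}-x_k\|\le\sqrt{2u(x_k)/\ell}.\tag{19}$$

If (18) holds, summing the steps shows that $(x_k)$ converges to a point of $W$ within distance $C'\sqrt{u(x_0)}$ of $x_0$. This gives (5).

Conversely, assume growth. By (6) and Theorem 4, inequality (v) holds on a set $\{u\le e\}$ with $e>0$. By (19), this set is invariant, and on it each step reduces $u$ by a fixed factor. Together with (8), this proves (18). From any starting point, (19) gives $s(x_k)\to0$, so the iterates enter $\{u\le e\}$ by (6) and (8). The second inequality in (19) then gives R-linear convergence to a point of $W=S$. □

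## 7. Sharpness of the results

All norms on $X$ in this section are Euclidean. Examples 2 and 3 have two objectives. Repeating an objective extends them to any $m\ge2$.

**Example 2** *(Lipschitz gradients do not give any order above $1/2$.)* Let $\psi(y)=e^{-1/|y|}$, $\psi(0)=0$. This function is convex on $[-\frac12,\frac12]$, so

$$D:=\{(x,y):|y|\le\tfrac12,\ \psi(y)\le x\le1\}$$

is compact and convex. Put $h:=d^2(\cdot,D)$ and $f:=(x^2+h,\ (x-1)^2+h)$. Both components are convex and have Lipschitz gradients. Up to a constant, $f_\lambda=(x-\lambda_2)^2+h$, and the minimum of this expression is 0. Hence $S=W=D$ and $u\ge d^2(\cdot,W)$ everywhere.

For small $t>0$ let $n=(n_1,n_2)$ be the outer unit normal to $D$ at $(\psi(t),t)$. Put $d:=\psi(t)/2$ and $v:=(\psi(t),t)+dn$. Then $d(v,W)=d$ and $\nabla h(v)=2dn$. The choice $\lambda_2=\psi(t)(1+n_1)\in[0,1]$ cancels the first coordinate of $\nabla f_\lambda(v)$. Therefore

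$$s(v)\le2dn_2\le2d\,\psi'(t)=4d^2\log^2(2d),$$

and (1) fails for every $q>1/2$.

**Example 3** *(The class $C^2$ does not give the order 1.)* Let $r=\sqrt{x^2+y^2}$ and $0<\eta\le\frac12$. Put

$$e(r):=\frac1{1+\eta\log(1+1/r)},\qquad\varphi(x,y):=x-e(r)y,\qquad\varphi(0,0):=0,$$

$$f:=\big((x+1)^2+\varphi^2,\ (x-1)^2+\varphi^2\big).$$

Differentiation gives $r|e'|\le\eta e^2$ and $r^2|e''|\le3\eta e^2$. Hence, away from the origin,

$$f_i''(x,y)(w,w)=2w_1^2+2(w_1-ew_2)^2+R(w,w),\qquad\|R\|\le C_0\eta e^2,$$

where $R$ collects the terms containing derivatives of $e$, and $C_0$ is an absolute constant. The first two terms sum to at least $\frac23e^2\|w\|^2$. Fix $\eta$ with $C_0\eta<\frac23$. Then $f_i''$ is positive definite away from the origin. Since $e(r)\to0$ as $r\to0$, the first and second derivatives extend continuously to the origin. Thus $f$ is convex and of class $C^2$.

Up to a constant, $f_\lambda=(x-\vartheta)^2+\varphi^2$, where $\vartheta=\lambda_2-\lambda_1\in[-1,1]$. Since $e(r)\to1$ as $r\to\infty$, every vertical line meets $\{\varphi=0\}$, and the set $W=\{\varphi=0,\ |x|\le1\}$ is bounded. Moreover, $u\ge\varphi^2$.

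We have $\partial_x\varphi\ge\frac12$, so $d(\cdot,W)\le2|\varphi|$ near the origin. At the other points of $W$, Lemma 4 applies. Hence $f$ has quadratic growth.

Let $v=(0,t)$ with small $t>0$. The function $\varphi$ is 3-Lipschitz, so $d(v,W)\ge te(t)/3$. A suitable $\vartheta$ cancels $\partial_xf_\lambda(v)$, which gives

$$s(v)\le2|\varphi(v)\,\partial_y\varphi(v)|\le4te^2(t).$$

Therefore $s(v)/d(v,W)\to0$ as $t\to0$, and (1) fails for $q=1$.

**Example 4** *(Boundedness of $W$ is needed, and growth near one point is not enough.)* For $v=(x,y,z)\in\mathbb R^3$ put

$$h:=z^2+xyz+\|v\|^4,\qquad f:=\big((x+1)^2+h,\ (x-1)^2+h,\ z^2\big).$$

For $i=1,2$,

$$f_i''(v)(w,w)\ge2w_1^2+2w_3^2+2(zw_1w_2+xw_2w_3+yw_1w_3)+4\|v\|^2\|w\|^2\ge0,$$

so $f$ is convex. Also, $h(v)-h(x,0,0)\ge z^2+xyz+2x^2y^2\ge\frac78z^2$. Hence $W=\{z=0\}$ and $u\ge\frac78d^2(\cdot,W)$ everywhere.

At $v=(t,t,-t^2/2)$ both $\partial_yh$ and $\partial_zh$ are $O(t^3)$, and a convex combination of $f_1$ and $f_2$ cancels the derivative in $x$. Thus $s(v)=O(t^3)$, while $d(v,W)=t^2/2$. So (1) fails for $q>2/3$.

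Now add $\max\{\|v\|^2-1,0\}^4$ to $f_3$. The new function is convex and of class $C^3$, and its set of weak minima is bounded. The computations near the origin are unchanged. Growth holds near that point, and (1) still fails there for $q>2/3$.

**Example 5** *(The cone $\mathbb R^m_+$ cannot be replaced by an arbitrary cone.)* Let

$$\Lambda:=\{(1,\lambda_1,\lambda_2,\lambda_3):|\lambda_1|\le1,\ \lambda_2^2\le\lambda_3\le1\},$$

and let $K\subset\mathbb R^4$ be its dual cone. This cone is closed, convex and pointed, and has nonempty interior. Define $u$ by (2) with $\Lambda$ in place of $\Delta$. The proof of Lemma 4 applies unchanged, and (4) holds up to constant factors.

Let $f(x,y):=(x^2+y^4,\,-2x,\,2xy,\,y^2)$. The functions

$$f_\lambda=x^2+y^4-2\lambda_1x+2\lambda_2xy+\lambda_3y^2,\qquad\lambda\in\Lambda,$$

are convex and uniformly coercive. Hence $f$ is $K$-convex and $W$ is bounded.

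The Hessian of $f_\lambda$ is singular only if $y=0$ and $\lambda_3=\lambda_2^2$. At a point $(x,0)\in W$ with $x\ne0$, every multiplier has $\lambda_2=0$, so a nonzero kernel vector $w$ is vertical. Since $\partial_yf_\lambda(x,0)=2\lambda_2x$ takes both signs on $\Lambda$, we have $f'(x,0)w\notin-K$. Thus (17) holds on $W\setminus\{0\}$.

Near the origin, every point with $|x|\ge\sqrt8\,y^2$ belongs to $W$. Indeed, the equation $4y^3+2\lambda_2x+2\lambda_2^2y=0$ then has a root $\lambda_2\in[-1,1]$, and we take $\lambda_3=\lambda_2^2$ and $\lambda_1=x+\lambda_2y$.

If instead $|x|=\sqrt8\,y_0^2$ with $0\le y_0<y$, then for $t\in(y_0,y]$ and all $\lambda\in\Lambda$,

$$\partial_yf_\lambda(x,t)\ge4t^3-\frac{x^2}{2t}\ge4t(t^2-y_0^2).$$

Integration gives $u(x,y)\ge(y^2-y_0^2)^2\ge\frac18d^2((x,y),W)$ near the origin. The case $y<0$ is symmetric.

Hence $f$ has quadratic growth, and $W=\{|x|\ge\sqrt8\,y^2\}$ near the origin. However, $s(0,t)=O(t^3)$, while $d((0,t),W)$ is of order $t^2$. So (1) fails for $q>2/3$, although $f$ is a polynomial.
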